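\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{example}{\bf Example}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Unconditionally convergent scale-splitting methods for complex monotone systems of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The TSCSP iteration of Salkuyeh (arXiv:1705.02468) alternates two scale-splitting steps with reciprocal parameters. It converges for every system $(W+iT)z=b$ with real symmetric positive definite (SPD) matrices $W$ and $T$. We ask which sequences of scale-splitting steps carry such a guarantee, and whether $T$ has to be linear. Keeping $W$ SPD, we show that TSCSP converges globally for every solvable system $Wz+iT(z)=b$ with continuous, strictly monotone $T$, and that no other periodic sequence of such steps does. More generally, parameters $\alpha_k$ from a compact subset of $(0,\infty)$ give convergence for all Lipschitz, strongly monotone $T$ if and only if $N^{-1}\sum_{k=1}^{N}|\log(\alpha_{k-1}\alpha_k)|\to0$. The argument also applies to the Peaceman--Rachford ADI method and the HSS method. With parameters from a compact subset of $(0,\infty)$, they converge for all pairs of SPD matrices and for all positive definite systems, respectively, if and only if the mean variation of the parameters tends to zero. In particular, every nonconstant parameter cycle diverges on some $2\times2$ example.

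\section{Introduction}\label{SEC1}

The subject of this paper is the system of equations
\begin{equation}\label{Sys}
Wz+iT(z)=b,\qquad z,b\in\mathbb{C}^n,
\end{equation}
where $W\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD) and $T:\mathbb{C}^n\to\mathbb{C}^n$ is a monotone map. When $T$ is a real SPD matrix, \eqref{Sys} is a complex symmetric linear system of a much studied kind. Nonlinear maps $T$ occur in implicit time steps for the defocusing nonlinear Schr\"odinger equation, and the derivatives of these maps are in general only real-linear.

For the complex symmetric case, Hezari et al.\ \cite{SCSP} introduced the scale-splitting (SCSP) method. It multiplies the system by $\alpha-i$ and solves with the real part of the scaled matrix. Salkuyeh \cite{TSCSP} combined two such steps in the following way; see also Zheng et al.\ \cite{DSS}.

\medskip
\noindent{\bf The TSCSP iteration method:} {\tt Choose} $\alpha>0$ {\tt and} $z^{(0)}$. {\tt For} $k=0,1,\ldots$, {\tt solve}
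\[
\begin{cases}
(\alpha W+T)z^{(k+\frac12)}=i(W-\alpha T)z^{(k)}+(\alpha-i)b,\\
(W+\alpha T)z^{(k+1)}=i(\alpha W-T)z^{(k+\frac12)}+(1-\alpha i)b.
\end{cases}
\]

\noindent After division by $\alpha$, the second half-step is the first one with parameter $1/\alpha$. Either half-step may diverge when it is iterated alone, but the pair converges for all $\alpha>0$ and all SPD matrices $W$ and $T$ \cite{TSCSP}. A version with two independent parameters, which converges under conditions on the spectrum, was studied in \cite{TTSCSP}. These analyses diagonalize $W$ and $T$ simultaneously, so the order of the steps plays no part in them and they do not apply to nonlinear $T$. For nonlinear problems, splitting methods of this kind are usually analyzed locally and for weak nonlinearities; see, e.g., \cite{BaiYang}.

We ask \emph{which sequences of scale-splitting steps converge unconditionally}, that is, for all $W$ and for all $T$ in a given class. We consider four classes:
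\begin{itemize}
\item[$\mathcal S$:] real SPD matrices;
\item[$\mathcal C$:] complex matrices with positive definite Hermitian part;
\item[$\mathcal R$:] maps $T(x+iy)=T_1x+iT_2y$, $x,y\in\mathbb{R}^n$, with real SPD matrices $T_1,T_2$;
\item[$\mathcal M$:] Lipschitz, strongly monotone maps.
\end{itemize}
Thus $\mathcal S=\mathcal C\cap\mathcal R$ and $\mathcal C\cup\mathcal R\subset\mathcal M$. For a periodically repeated cycle of parameters the answers are as follows. On $\mathcal S$, the product of the parameters must be one, and this suffices if they lie in $(\sqrt2-1,\sqrt2+1)$. On $\mathcal C$, it is necessary and sufficient that $\alpha$ and $1/\alpha$ occur equally often for every $\alpha$. On $\mathcal R$ and on $\mathcal M$, the TSCSP cycles converge unconditionally and \emph{no other cycle does}. The last statement is a special case of our main result, Theorem~\ref{Main}, which covers all parameter sequences in a compact subset of $(0,\infty)$.

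The same question can be asked about a much older method for $(H+V)x=b$.

\medskip
\noindent{\bf The ADI iteration method \cite{PR}:} {\tt Choose} $\sigma_k>0$ {\tt and} $x^{(0)}$. {\tt For} $k=0,2,4,\ldots$, {\tt solve}
\begin{equation}\label{ADI}
\begin{cases}
(\sigma_kI+H)x^{(k+1)}=(\sigma_kI-V)x^{(k)}+b,\\
(\sigma_{k+1}I+V)x^{(k+2)}=(\sigma_{k+1}I-H)x^{(k+1)}+b.
\end{cases}
\end{equation}

\noindent Usually the two half-steps share their parameter. For Hermitian positive definite $H$ and skew-Hermitian $V$, \eqref{ADI} is the HSS method \cite{HSS}. If $H$ and $V$ are SPD, a constant parameter always gives convergence, and varying it accelerates the method greatly when $HV=VH$ \cite{BVY}. Without commutativity, sufficient conditions involving the spectra or the structure of $H$ and $V$ were given by Pearcy \cite{Pearcy}, Widlund \cite{Widlund} and Alefeld \cite{Alefeld}. Examples of divergence for particular parameters go back to Price and Varga; see \cite[Chapter 17]{Young}. For the related Douglas--Rachford method and general maximal monotone operators, convergence is known for bounded parameters that stay away from zero and have summable increments \cite{LT,ABDT}. We are not aware of an earlier necessary and sufficient condition for \eqref{ADI}. Theorem~\ref{ADIThm} gives one, again for parameters in a compact subset of $(0,\infty)$.

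Our convergence proofs for monotone maps adapt the Cayley transform argument of Kellogg \cite{Kellogg} and Lions and Mercier \cite{LM}. The divergence proofs in Theorems~\ref{Main}, \ref{ADIThm} and \ref{Cycle} use the subharmonicity method that Herman \cite{Herman} devised for Lyapunov exponents; see also Avila and Bochi \cite{AB}.

We write $\ip{u}{v}=\operatorname{Re}(v^Hu)$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\rho(\cdot)$ for the spectral radius. A map $T$ is monotone if $\ip{T(z)-T(z')}{z-z'}\ge0$ for all $z,z'$. It is strictly monotone if this number is positive for $z\ne z'$, and strongly monotone if it is at least $m\|z-z'\|^2$ for a fixed $m>0$. Gradients refer to $\ip{\cdot}{\cdot}$.

The nonstationary method is set up in Section~\ref{SEC2} and analyzed in Section~\ref{SEC3}. Section~\ref{SEC4} treats ADI and HSS, Section~\ref{SEC5} contains examples, and Section~\ref{SEC6} concludes.

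\section{The NSCSP iteration method}\label{SEC2}

Let $T$ be continuous and monotone. Multiplication by $\alpha-i$ turns \eqref{Sys} into
\begin{equation}\label{Fix}
\alpha Wz+T(z)=i\big(Wz-\alpha T(z)\big)+(\alpha-i)b .
\end{equation}
Allowing $\alpha$ to change at every step gives the nonstationary SCSP method.

\medskip
\noindent{\bf The NSCSP iteration method:} {\tt Choose} $\alpha_k>0$ {\tt and} $z^{(0)}$. {\tt For} $k=0,1,\ldots$, {\tt solve}
\begin{equation}\label{NS}
\alpha_kWz^{(k+1)}+T(z^{(k+1)})=i\big(Wz^{(k)}-\alpha_kT(z^{(k)})\big)+(\alpha_k-i)b .
\end{equation}

\noindent From now on, TSCSP means \eqref{NS} with the sequence $\alpha,1/\alpha,\alpha,1/\alpha,\ldots$. The parameters are fixed in advance, and we always assume that for some $R\ge1$
\begin{equation}\label{Bdd}
1/R\le\alpha_k\le R,\qquad k=0,1,\ldots .
\end{equation}
This holds for every \emph{cycle}, that is, every periodic sequence.

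A continuous, strongly monotone map of a Euclidean space into itself is bijective \cite[6.4.4]{OR}. Applied to $\alpha_kW+T$, this shows that \eqref{NS} is well defined. If $T$ is the gradient of a convex function, each step is a strongly convex minimization. Moreover, \eqref{Sys} is equivalent to $T(z)-iWz=-ib$, and $\ip{iWu}{u}=0$ for all $u$. Hence \eqref{Sys} has at most one solution $z^*$ if $T$ is strictly monotone, and exactly one if $T$ is strongly monotone. We call the method \emph{unconditionally convergent} on a class if $z^{(k)}\to z^*$ for every $n$, every SPD matrix $W$, every $T$ in the class, and all $b$ and $z^{(0)}$.

Put
\[
e_k=W^{\frac12}(z^{(k)}-z^*),\qquad t_k=W^{-\frac12}\big(T(z^{(k)})-T(z^*)\big),
\]
and $v_k=\alpha_{k-1}e_k+t_k$ for $k\ge1$. Subtracting \eqref{Fix} from \eqref{NS} gives
\begin{equation}\label{Err}
v_{k+1}=i(e_k-\alpha_kt_k),\qquad k\ge0 .
\end{equation}
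Monotonicity gives $\ip{e_k}{t_k}\ge0$, and therefore
\begin{equation}\label{EV}
\|e_k\|\le R\|v_k\| .
\end{equation}
Let $S(z)=W^{-\frac12}T(W^{-\frac12}z)$. If $T$ is a matrix, then $t_k=Se_k$ and
\begin{equation}\label{Rat}
e_N=i^Nr_N(S)e_0,\qquad r_N(\mu)=\prod_{k=0}^{N-1}\frac{1-\alpha_k\mu}{\alpha_k+\mu}.
\end{equation}

For general $T$ we compare $v_k$ with $v_{k+1}$. Both are combinations of the same two vectors $e_k$ and $t_k$, with coefficients taken from two consecutive steps. This leads to the \emph{defects} and the \emph{mean defect}
\begin{equation}\label{Defect}
\delta_k=\log(\alpha_{k-1}\alpha_k),\qquad d=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N|\delta_k| .
\end{equation}
A cycle has $d=0$ if and only if it is a TSCSP cycle.

\section{Convergence of the NSCSP iteration method}\label{SEC3}

We first show that the convergence theorem of \cite{TSCSP} needs neither symmetry nor linearity of $T$.

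\begin{thm}\label{Global}
Let $W$ be SPD, let $T$ be continuous and strictly monotone, and suppose that \eqref{Sys} has a solution $z^*$. Then TSCSP converges to $z^*$ for every $\alpha>0$ and every $z^{(0)}$.
\end{thm}
\begin{proof}
Let $w_k=\alpha_{k-1}^{-1/2}v_k$ and write $\gamma=\alpha_{k-1}=1/\alpha_k$. By \eqref{Err},
\begin{equation}\label{Cayley}
w_k=\gamma^{-\frac12}(\gamma e_k+t_k),\qquad w_{k+1}=i\gamma^{-\frac12}(\gamma e_k-t_k).
\end{equation}
Hence $\|w_{k+1}\|^2=\|w_k\|^2-4\ip{e_k}{t_k}$. It follows that $\ip{e_k}{t_k}\to0$ and, by \eqref{EV}, that the iterates are bounded. Every accumulation point $z$ satisfies $\ip{z-z^*}{T(z)-T(z^*)}=0$, so it equals $z^*$.
\end{proof}

For gradient maps the worst-case rate and the optimal parameter have closed forms. Inequality \eqref{GB} below is the known bound for reflected resolvents \cite{GB}; we include its short proof.

\begin{thm}\label{Opt}
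Let $0<m<L$, and let $S$ be $L$-Lipschitz and the gradient of an $m$-strongly convex function. Put
\[
\chi(\gamma)=\max_{s\in\{m,L\}}\frac{|\gamma-s|}{\gamma+s}.
\]
Then the TSCSP iterates satisfy
\[
\limsup_{j\to\infty}\|z^{(2j)}-z^*\|^{1/j}\le\chi(\alpha)\chi(1/\alpha).
\]
For every $\alpha$, equality holds for some such system with $n=1$ and some $z^{(0)}$. The bound is smallest exactly at $\alpha_{\rm opt}^{\pm}=(mL)^{\pm1/2}$.
\end{thm}
\begin{proof}
Write $e=e_k$ and $t=t_k$. The hypothesis gives
\[
\|t\|^2\le(m+L)\ip{e}{t}-mL\|e\|^2
\]
by \cite[Theorem 2.1.12]{Nesterov}. We claim that, with $\chi=\chi(\gamma)$,
\begin{equation}\label{GB}
\|\gamma e-t\|\le\chi\,\|\gamma e+t\| .
\end{equation}
We may assume $\|e\|=1$, so that $s=\ip{e}{t}\in[m,L]$. Then
\[
\|\gamma e-t\|^2-\chi^2\|\gamma e+t\|^2\le(1-\chi^2)\big(\gamma^2+(m+L)s-mL\big)-2\gamma(1+\chi^2)s .
\]
The right side is affine in $s$, and at $s=m$ and $s=L$ it equals $(\gamma-s)^2-\chi^2(\gamma+s)^2\le0$. This proves \eqref{GB}. By \eqref{Cayley}, $\|w_{k+2}\|\le\chi(\alpha)\chi(1/\alpha)\|w_k\|$, and the bound follows.

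Now take $n=1$, $W=1$ and $T(x+iy)=T_1x+iT_2y$ with $T_1,T_2\in\{m,L\}$. Two steps multiply a real error by
\[
-\frac{\alpha-T_2}{\alpha+T_2}\cdot\frac{1-\alpha T_1}{1+\alpha T_1}.
\]
Choosing $T_1$ and $T_2$ independently gives equality.

Finally, let $c=\frac12\log(mL)$, $\ell=\frac12\log(L/m)$ and $h(s)=\log\tanh\frac{\ell+s}{2}$. With $s_\pm=|\log\alpha\pm c|$, the logarithm of the bound is $h(s_-)+h(s_+)$. Since $h$ is increasing and strictly concave on $[0,\infty)$,
\[
h(s_-)+h(s_+)\ge h(0)+h(s_-+s_+)\ge h(0)+h(2|c|).
\]
Equality holds throughout if and only if $s_-s_+=0$.
\end{proof}

General sequences require two lemmas. The first bounds the effect of a change of parameter. Estimates of this type also appear in \cite{LT,ABDT}.

\begin{lem}\label{Up}
Let $\beta,\gamma>0$ and $\ip{e}{t}\ge0$. Then
\[
\|\beta e-t\|\le\sqrt{\beta/\gamma}\;\exp\big(\tfrac12|\log(\beta/\gamma)|\big)\,\|\gamma e+t\| .
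\]
If also $1/R\le\gamma\le R$, $\ip{e}{t}\ge m\|e\|^2$ and $\|t\|\le L\|e\|$ with $0<m\le L$, then the right side may be multiplied by
\[
q=\Big(1-\frac{2m}{R(R+L)^2}\Big)^{1/2}<1 .
\]
\end{lem}
\begin{proof}
The constant in the first inequality is $M=\max\{1,\beta/\gamma\}$, and
\[
\|\beta e-t\|^2\le\beta^2\|e\|^2+\|t\|^2\le M^2\big(\|\gamma e+t\|^2-2\gamma\ip{e}{t}\big).
\]
Under the additional assumptions, $2\gamma\ip{e}{t}\ge(2m/R)\|e\|^2$ and $\|\gamma e+t\|\le(R+L)\|e\|$.
\end{proof}

The second lemma is Herman's argument \cite{Herman} in the form we need. It shows that the gains permitted by Lemma~\ref{Up} cannot cancel for all relative positions of two orthonormal bases. Let
\[
Q=Q_\psi=\begin{pmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{pmatrix},\qquad\text{so that}\quad Q=Q^T=Q^{-1}.
\]

\begin{lem}\label{Low}
Let $D_k=\diag(a_k,a_k')$, $k\ge1$, be a bounded sequence of complex matrices. Put
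\[
P_N=QD_N\,QD_{N-1}\cdots QD_1,\qquad
\Theta=\limsup_{N\to\infty}\prod_{k=1}^N\Big|\frac{a_k-a_k'}{2}\Big|^{1/N},
\]
and suppose that $\Theta>0$. Then $\limsup_N\|P_N\|^{1/N}\ge\Theta$ for all $\psi$ in a set of positive measure. For each such $\psi$, we have $\limsup_N\|P_Nv\|^{1/N}\ge\Theta$ for all $v$ outside a proper subspace of $\mathbb{C}^2$.
\end{lem}
\begin{proof}
Let $u=(1,-i)^T/\sqrt2$ and $\zeta=e^{-2i\psi}$. Then
\[
e^{-i\psi}Q=uu^T+\zeta\,\bar u\bar u^T,\qquad u^TD_ku=\frac{a_k-a_k'}{2},\qquad u^Hu=1 .
\]
Consequently $\Phi(\zeta)=e^{-i(N+1)\psi}u^HP_NQ\bar u$ is a polynomial in $\zeta$ with
\[
\Phi(0)=\prod_{k=1}^N\frac{a_k-a_k'}{2}\neq0 .
\]
On the unit circle $|\Phi(\zeta)|\le\|P_N\|$. Since $\log|\Phi|$ is subharmonic,
\[
\frac1{2\pi}\int_0^{2\pi}\frac1N\log\|P_N\|\,d\psi\ge\frac1N\sum_{k=1}^N\log\Big|\frac{a_k-a_k'}{2}\Big| .
\]
The integrands are bounded above by $\log\sup_k\|D_k\|$, so the reverse Fatou lemma gives
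\[
\frac1{2\pi}\int_0^{2\pi}\limsup_{N\to\infty}\frac1N\log\|P_N\|\,d\psi\ge\log\Theta .
\]
The integrand is therefore at least $\log\Theta$ on a set of positive measure. For $\psi$ in this set, the vectors $v$ with $\limsup_N\|P_Nv\|^{1/N}<\Theta$ form a subspace. It is proper, because it cannot contain both coordinate vectors.
\end{proof}

For $0<m<L$ and $\gamma>0$ we use the notation
\begin{equation}\label{Omega}
\Lambda=\diag(m,L),\qquad
\omega(\gamma)=\frac{\gamma(L-m)}{(\gamma+m)(\gamma+L)}=1-\frac{m}{\gamma+m}-\frac{\gamma}{\gamma+L}.
\end{equation}
We can now prove the main result.

\begin{thm}\label{Main}
Assume \eqref{Bdd}, and let $d$ be the mean defect \eqref{Defect}.

\noindent(a) For every SPD matrix $W$ and every $T\in\mathcal M$ there is a $q<1$ such that, for all $b$ and $z^{(0)}$,
\[
\limsup_{N\to\infty}\|z^{(N)}-z^*\|^{1/N}\le q\,e^{d/2}.
\]
(b) Let $L>2R$, $m=1/L$, $n=2$ and $W=I$, and let $T\in\mathcal R$ be given by $T_1=\Lambda$ and $T_2=Q_\psi\Lambda Q_\psi$. For all $\psi$ in a set of positive measure, and all initial errors outside a proper real subspace depending on $\psi$,
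\[
\limsup_{N\to\infty}\|z^{(N)}-z^*\|^{1/N}\ge\Big(1-\frac{2R}{L}\Big)\cosh\frac d2 .
\]
(c) The following are equivalent: $d=0$; NSCSP is unconditionally convergent on $\mathcal M$; NSCSP is unconditionally convergent on $\mathcal R$. A cycle has these properties if and only if it is a TSCSP cycle.
\end{thm}
\begin{proof}
(a) The map $S$ is strongly monotone and Lipschitz, say with constants $m$ and $L$. By \eqref{Err}, $\|v_{k+1}\|=\alpha_k\|\alpha_k^{-1}e_k-t_k\|$. Lemma~\ref{Up} with $\beta=1/\alpha_k$ and $\gamma=\alpha_{k-1}$ gives
\[
\|v_{k+1}\|\le q\sqrt{\alpha_k/\alpha_{k-1}}\;e^{|\delta_k|/2}\,\|v_k\|,\qquad k\ge1 .
\]
The square roots telescope. Using \eqref{EV}, we obtain
\[
\|e_{N+1}\|\le R^2q^N\exp\Big(\frac12\sum_{k=1}^N|\delta_k|\Big)\|v_1\|,
\]
which proves (a).

(b) Write $v_k=\xi_k+i\eta_k$ with $\xi_k,\eta_k\in\mathbb{R}^2$, and let
\begin{equation}\label{Dk}
f_k(s)=\frac{1-\alpha_ks}{\alpha_{k-1}+s},\qquad D_k=f_k(\Lambda).
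\end{equation}
The real and imaginary parts of $e_k$ are $(\alpha_{k-1}I+T_1)^{-1}\xi_k$ and $(\alpha_{k-1}I+T_2)^{-1}\eta_k$. Hence, for $k\ge1$, \eqref{Err} reads
\[
\xi_{k+1}=-f_k(T_2)\eta_k=-QD_kQ\eta_k,\qquad \eta_{k+1}=f_k(T_1)\xi_k=D_k\xi_k .
\]
The vector $\tilde v_k=\xi_k+iQ\eta_k$ has the same norm as $v_k$ and satisfies $\tilde v_{k+1}=iQD_k\tilde v_k$. Thus
\begin{equation}\label{Prod}
\tilde v_{N+1}=i^NP_N\tilde v_1 .
\end{equation}
The diagonal entries of $D_k$ satisfy
\begin{equation}\label{Key}
\frac{f_k(m)-f_k(L)}{2}=\frac{(L-m)(1+\alpha_{k-1}\alpha_k)}{2(\alpha_{k-1}+m)(\alpha_{k-1}+L)}
=\sqrt{\frac{\alpha_k}{\alpha_{k-1}}}\;\omega(\alpha_{k-1})\cosh\frac{\delta_k}{2}.
\end{equation}
Again the square roots telescope. By \eqref{Omega}, $\omega(\alpha_{k-1})\ge1-2R/L>0$. Since $\log\cosh$ is even and convex,
\[
\frac1N\sum_{k=1}^N\log\cosh\frac{\delta_k}{2}\ge\log\cosh\Big(\frac1{2N}\sum_{k=1}^N|\delta_k|\Big).
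\]
Therefore Lemma~\ref{Low} applies with $\Theta\ge(1-2R/L)\cosh(d/2)$. The real-linear map $e_0\mapsto\tilde v_1$ is invertible, because $1/\alpha_0\notin\{m,L\}$. Since $\|v_N\|\le(R+L)\|e_N\|$, (b) follows from \eqref{Prod}.

(c) If $d=0$, then (a) gives unconditional convergence on $\mathcal M$, and hence on $\mathcal R$. If $d>0$, the bound in (b) exceeds one for large $L$, and the iterates are unbounded for some $T\in\mathcal R$.
\end{proof}

Assumption \eqref{Bdd} cannot simply be dropped. For $\alpha_{2j}=(j+1)^{-2}$ and $\alpha_{2j+1}=(j+1)^2$ we have $\delta_k\to0$. For $W=1$ and $T=2$, however, the $j$th pair of steps multiplies the error by a nonzero number of modulus $1-O(j^{-2})$, so a nonzero error does not tend to zero.

When $T$ is complex-linear, the steps commute. Reciprocal parameters must then still balance each other, but they need not be adjacent.

\begin{thm}\label{Complex}
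Assume \eqref{Bdd}. NSCSP is unconditionally convergent on $\mathcal C$ if and only if
\begin{equation}\label{Bal}
\frac1N\sum_{k=0}^{N-1}\big(\varphi(\alpha_k)-\varphi(1/\alpha_k)\big)\to0\qquad\text{for every }\varphi\in C[1/R,R].
\end{equation}
For a cycle, this means that $\alpha$ and $1/\alpha$ occur equally often in a period, for every $\alpha$.
\end{thm}
\begin{proof}
Let $g(\alpha,\mu)=\log|(1-\alpha\mu)/(\alpha+\mu)|$. Suppose that \eqref{Bal} holds and $T\in\mathcal C$. The eigenvalues of $S$ have positive real parts, so they are enclosed by a circle $\Gamma$ in the open right half-plane. By compactness there are $C,c>0$ such that, on $[1/R,R]\times\Gamma$, we have $g\le C$ and
\[
g(\alpha,\mu)+g(1/\alpha,\mu)=\log\Big|\frac{\alpha-\mu}{\alpha+\mu}\cdot\frac{1-\alpha\mu}{1+\alpha\mu}\Big|\le-c .
\]
The function $\hat g=\max\{g,-C-c\}$ is continuous on this set, and it also satisfies $\hat g(\alpha,\mu)+\hat g(1/\alpha,\mu)\le-c$. The averages \eqref{Bal} for $\varphi=\hat g(\cdot,\mu)$ are equicontinuous in $\mu$, so they tend to zero uniformly on $\Gamma$. Hence
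\[
\frac1N\log|r_N(\mu)|\le\frac1N\sum_{k=0}^{N-1}\hat g(\alpha_k,\mu)\le-\frac c2+o(1)
\]
uniformly on $\Gamma$. Cauchy's integral formula gives $r_N(S)\to0$, and \eqref{Rat} gives convergence.

Suppose now that \eqref{Bal} fails. Along a subsequence, the empirical distributions of $\alpha_0,\ldots,\alpha_{N-1}$ converge weakly to a probability measure $\nu$ on $[1/R,R]$ that is not invariant under $\alpha\mapsto1/\alpha$. The function $U(\mu)=\int g(\alpha,\mu)\,d\nu(\alpha)$ is continuous for $\operatorname{Im}\mu>0$, and there $N^{-1}\log|r_N(\mu)|\to U(\mu)$ along the subsequence. For $y>0$,
\[
U(iy)=\frac12\int\log\frac{1+\alpha^2y^2}{\alpha^2+y^2}\,d\nu(\alpha)=-U(i/y).
\]
If $U(iy)$ vanished identically, expansion in powers of $y^2$ would give $\int\alpha^{2j}d\nu=\int\alpha^{-2j}d\nu$ for all $j\ge1$. This is impossible, since polynomials in $\alpha^2$ are dense in $C[1/R,R]$. Hence $U(iy)>0$ for some $y>0$, and $U(\varepsilon+iy)>0$ for small $\varepsilon>0$. The method diverges for $n=1$, $W=1$ and $T=\varepsilon+iy$.
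\end{proof}

On the class $\mathcal S$ considered in \cite{TSCSP} there are many more unconditionally convergent cycles, starting at length three.

\begin{thm}\label{Symm}
Assume \eqref{Bdd}.

\noindent(a) If NSCSP is unconditionally convergent on $\mathcal S$, then $N^{-1}\sum_{k=0}^{N-1}\log\alpha_k\to0$. The converse holds if $R<1+\sqrt2$.

\noindent(b) A cycle of length at most two is unconditionally convergent on $\mathcal S$ if and only if it is a TSCSP cycle. A cycle $(\alpha_0,\alpha_1,\alpha_2)$ is unconditionally convergent on $\mathcal S$ if and only if
\[
\alpha_0\alpha_1\alpha_2=1\quad\text{and}\quad(s_1-s_2)^2<8(s_1+s_2),
\]
where $s_1=\alpha_0+\alpha_1+\alpha_2$ and $s_2=\alpha_0^{-1}+\alpha_1^{-1}+\alpha_2^{-1}$.
\end{thm}
\begin{proof}
By \eqref{Rat}, unconditional convergence on $\mathcal S$ means that $r_N(\mu)\to0$ for every $\mu>0$.

(a) Let $g$ be as in the previous proof. Uniformly for $\alpha\in[1/R,R]$, we have $g(\alpha,\mu)\to-\log\alpha$ as $\mu\to0$ and $g(\alpha,\mu)\to\log\alpha$ as $\mu\to\infty$. If the averages of $\log\alpha_k$ do not tend to zero, then $r_N(\mu)$ is unbounded for some small or some large $\mu$.

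Conversely, suppose that they tend to zero and that $R<1+\sqrt2$. Fix $0<\mu\le1$. For $\alpha\in[1/R,R]$ we have $\mu(\alpha-1/\alpha)<2$, and hence
\[
\alpha\,\frac{|1-\alpha\mu|}{\alpha+\mu}=\frac{|1-\alpha\mu|}{1+\mu/\alpha}<1 .
\]
By compactness the left side is at most some $q_\mu<1$. Thus $|r_N(\mu)|\le q_\mu^N/\prod_{k<N}\alpha_k\to0$. The case $\mu\ge1$ follows from $g(1/\alpha,1/\mu)=g(\alpha,\mu)$.

(b) By (a), the product of the parameters over a period must be one. With Theorem~\ref{Global}, this settles lengths one and two. For length three and product one, we have $r_3=X/Y$ with
\[
X=1-s_1\mu+s_2\mu^2-\mu^3,\qquad Y=1+s_2\mu+s_1\mu^2+\mu^3 .
\]
Thus $|r_3|<1$ on $(0,\infty)$ if and only if
\[
Y+X=2+(s_2-s_1)\mu+(s_1+s_2)\mu^2,\qquad \frac{Y-X}{\mu}=(s_1+s_2)+(s_1-s_2)\mu+2\mu^2
\]
are both positive there. Both quadratics have discriminant $(s_1-s_2)^2-8(s_1+s_2)$. If it is negative, both are positive. Otherwise $s_1\ne s_2$, and the one with a negative middle coefficient has a positive root.
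\end{proof}

\section{Convergence of the ADI and HSS iteration methods}\label{SEC4}

Lemmas~\ref{Up} and \ref{Low} also determine which parameter sequences are safe in \eqref{ADI}. In this section, convergence means convergence for all $b$ and $x^{(0)}$.

\begin{thm}\label{ADIThm}
Let $1/R\le\sigma_k\le R$ for all $k$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $N^{-1}\sum_{k=1}^N|\sigma_k-\sigma_{k-1}|\to0$.
\item[(ii)] Iteration \eqref{ADI} converges R-linearly whenever $H$ and $V$ are continuous monotone maps of a Euclidean space and one of them is Lipschitz and strongly monotone.
\item[(iii)] It converges for all real $2\times2$ SPD matrices $H$ and $V$.
\item[(iv)] It converges for $H=W$ and $V=iT$, for all real $2\times2$ SPD matrices $W$ and $T$.
\end{itemize}
In particular, a cycle has these properties if and only if it is constant.
\end{thm}
\begin{proof}
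Let $x^*$ be the solution, and let $B_k=V$ for even $k$ and $B_k=H$ for odd $k$. In this proof we put
\[
e_k=x^{(k)}-x^*,\quad t_k=B_k(x^{(k)})-B_k(x^*),\quad v_k=\sigma_{k-1}e_k+t_k,\quad \delta_k=\log\frac{\sigma_k}{\sigma_{k-1}}.
\]
Then \eqref{ADI} gives $v_{k+1}=\sigma_ke_k-t_k$. Define $d$ from these $\delta_k$ as in \eqref{Defect}. The logarithm is bi-Lipschitz on $[1/R,R]$, so (i) is equivalent to $d=0$.

Under the assumptions in (ii), Lemma~\ref{Up} gives
\[
\|v_{k+1}\|\le\sqrt{\sigma_k/\sigma_{k-1}}\;e^{|\delta_k|/2}\|v_k\|,
\]
with an additional fixed factor $q<1$ at every second step. Since $\|e_k\|\le R\|v_k\|$, we get $\limsup_N\|e_N\|^{1/N}\le\sqrt q\,e^{d/2}$. Thus (i) implies (ii). Statements (iii) and (iv) are special cases of (ii), because $iT$ is monotone.

It remains to show that (iii) and (iv) fail if $d>0$. Take $H=\Lambda$ and $V=\theta Q\Lambda Q$, with $\theta=1$ for (iii) and $\theta=i$ for (iv). Let $\theta_k=\theta$ for even $k$ and $\theta_k=1$ for odd $k$, and put
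\[
f_k(s)=\frac{\sigma_k-s}{\sigma_{k-1}+s},\qquad D_k=f_k(\theta_k\Lambda).
\]
Then $v_{k+1}=f_k(B_k)v_k$, where $f_k(B_k)$ is $D_k$ for odd $k$ and $QD_kQ$ for even $k$. Hence $v_{N+1}=P_Nv_1$ for even $N$, and $v_{N+1}=QP_Nv_1$ for odd $N$. In place of \eqref{Key} we have
\begin{align}
\frac{|f_k(\theta_km)-f_k(\theta_kL)|}{2}
&=\frac{(\sigma_{k-1}+\sigma_k)(L-m)}{2\,|\sigma_{k-1}+\theta_km|\,|\sigma_{k-1}+\theta_kL|}\notag\\
&\ge\sqrt{\frac{\sigma_k}{\sigma_{k-1}}}\;\omega(\sigma_{k-1})\cosh\frac{\delta_k}{2}.\label{Key2}
\end{align}
Let $m=1/L$ and $L>2R$. As in Theorem~\ref{Main}, $\Theta\ge(1-2R/L)\cosh(d/2)$, which exceeds one for large $L$. The matrix in $v_1=(\sigma_0I-V)e_0$ is invertible, so Lemma~\ref{Low} provides an angle $\psi$ and an initial error for which the iterates are unbounded. The initial error can be taken real, since a proper complex subspace of $\mathbb{C}^2$ does not contain $\mathbb{R}^2$.
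\end{proof}

In practice ADI parameters are fitted to spectral bounds $m$ and $L$, often as a geometric progression \cite{PR,BVY}. The next theorem shows that, for long progressions with a fixed ratio, neither exact spectral bounds nor a choice of ordering rules out divergence.

\begin{thm}\label{Cycle}
Let $0<m<L$. Consider the cycle $\sigma_{2j-2}=\sigma_{2j-1}=\tau_j>0$, $j=1,\ldots,p$, and put $\tau_{p+1}=\tau_1$. There are real $2\times2$ SPD matrices $H$ and $V$, both with eigenvalues $m$ and $L$, for which the iteration matrix $\mathcal G$ of one period satisfies
\begin{equation}\label{CycleBound}
\rho(\mathcal G)\ge\prod_{j=1}^p\omega(\tau_j)^2\,\frac{\tau_j+\tau_{j+1}}{2\sqrt{\tau_j\tau_{j+1}}}.
\end{equation}
If $p\ge2$, all $\tau_j$ lie in $[m,L]$, and any two of $\tau_1,\ldots,\tau_p$ differ by a factor of at least $r>1$, then the right side is at least
\[
(1-r^{1-p})^{2p}\,e^{-4r/(r-1)}\Big(\frac{r+1}{2\sqrt r}\Big)^p .
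\]
For fixed $r$, this tends to infinity with $p$.
\end{thm}
\begin{proof}
Use the matrices of the previous proof with $\theta=1$ and the given $m$ and $L$. We have
\[
\mathcal G=(\sigma_{2p-1}I+V)^{-1}f_{2p-1}(B_{2p-1})\cdots f_1(B_1)(\sigma_0I-V).
\]
Moving the last factor to the front preserves the eigenvalues and gives $P_{2p}$. By periodicity and Gelfand's formula, $\limsup_N\|P_N\|^{1/N}=\rho(\mathcal G)^{1/(2p)}$. Lemma~\ref{Low} and \eqref{Key2} now yield \eqref{CycleBound}.

Under the additional assumptions, $m/L\le r^{1-p}$, and each of the sums $\sum_jm/\tau_j$ and $\sum_j\tau_j/L$ is at most $r/(r-1)$. The second bound follows from
\[
\omega(\tau_j)\ge\Big(1-\frac mL\Big)e^{-m/\tau_j-\tau_j/L},\qquad
\frac{\tau_j+\tau_{j+1}}{2\sqrt{\tau_j\tau_{j+1}}}\ge\frac{r+1}{2\sqrt r}>1 .
\]
Finally, $(1-r^{1-p})^{2p}\to1$ as $p\to\infty$.
\end{proof}

\section{Numerical examples}\label{SEC5}

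Three examples illustrate the results. All numbers come from closed formulas; we report no machine experiments.

\begin{example}\label{ex1}\rm
Let $K$ be real SPD, and consider the semidiscrete Schr\"odinger equation $i\dot u=Ku+|u|^2u$, with the nonlinearity taken componentwise. In the implicit midpoint rule with step $h$, the vector $z=(u^{\rm old}+u^{\rm new})/2$ solves \eqref{Sys} with
\[
W=I,\qquad T(z)=\frac h2\big(Kz+|z|^2z\big),\qquad b=u^{\rm old}.
\]
This $T$ is the gradient of the strongly convex function $\frac h4z^HKz+\frac h8\sum_j|z_j|^4$. By Theorem~\ref{Global}, TSCSP converges for every $h>0$, every $\alpha>0$ and every initial guess, however large $u^{\rm old}$ is. At a real vector $z$, the derivative of $T$ belongs to $\mathcal R$, with $T_1=\frac h2(K+3\diag(z_j^2))$ and $T_2=\frac h2(K+\diag(z_j^2))$.
\end{example}

\begin{example}\label{ex2}\rm
The cycle $(3,\frac13,\frac13,3)$ is TSCSP with $\alpha=3$, with the half-steps exchanged in every second sweep. When $T$ is a matrix, the two methods produce the same iterate after each sweep. Now take $W=I$ and $T\in\mathcal R$ with
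\[
T_1=\begin{pmatrix}1/7&0\\0&7\end{pmatrix},\qquad
T_2=Q_{\pi/4}T_1Q_{\pi/4}=\frac17\begin{pmatrix}25&-24\\-24&25\end{pmatrix}.
\]
For TSCSP, the matrices \eqref{Dk} are $D_1=\frac13\diag(\frac{10}{11},-\frac25)$ and $D_2=3\diag(\frac25,-\frac{10}{11})$. The matrix $P_2$ has trace $-392/3025$ and determinant $(4/11)^2$, so $\rho(P_2)=4/11$. For the exchanged cycle, $D_1$ is unchanged and
\[
D_2=\diag\big(2,-\tfrac2{11}\big),\qquad D_3=3\diag\big(\tfrac25,-\tfrac{10}{11}\big),\qquad D_4=\diag\big(\tfrac2{11},-2\big).
\]
Now $P_4$ has trace $-649696/366025$ and determinant $(4/11)^4$. By \eqref{Prod}, the asymptotic error factor over four steps is $16/121\approx0.132$ for TSCSP and $\rho(P_4)\approx1.765$ for the exchanged cycle.
\end{example}

\begin{example}\label{ex3}\rm
The cycle $(2,2,\frac14)$ has $s_1=17/4$ and $s_2=5$. By Theorem~\ref{Symm} it is unconditionally convergent on $\mathcal S$, although no two of its parameters are reciprocal. Since $|r_3(2i)|^2=289/208>1$, it diverges for $W=1$ and $T=\varepsilon+2i$ with small $\varepsilon>0$. The cycle $(6,6,\frac1{36})$ also has product one, but $r_3(6)\approx1.176$. Some restriction on $R$ is therefore needed for the converse in Theorem~\ref{Symm}(a). Table~\ref{Tbl1} collects these cycles and those of Example~\ref{ex2}.
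\end{example}

\begin{table}[!ht]
\centering\caption{Unconditional convergence of four cycles.\label{Tbl1}}
\medskip
\begin{tabular}{lccc}\hline
Cycle & on $\mathcal S$ & on $\mathcal C$ & on $\mathcal R$ and on $\mathcal M$\\ \hline
$(3,1/3)$ & yes & yes & yes\\
$(3,1/3,1/3,3)$ & yes & yes & no\\
$(2,2,1/4)$ & yes & no & no\\
$(6,6,1/36)$ & no & no & no\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{SEC6}

For SPD $W$, the TSCSP method converges for every solvable system $Wz+iT(z)=b$ with continuous, strictly monotone $T$. Every other scale-splitting cycle fails for some real-linear SPD map $T$ on $\mathbb{C}^2$. For parameter sequences in a compact subset of $(0,\infty)$, we have characterized unconditional convergence on the classes $\mathcal C$, $\mathcal R$ and $\mathcal M$, and also for the ADI and HSS methods. On the complex symmetric class $\mathcal S$, our explicit criteria cover parameters in a compact subset of $(\sqrt2-1,\sqrt2+1)$ and all cycles of length at most three. The remaining cases on $\mathcal S$, and sequences that approach $0$ or $\infty$, are not classified here.

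\end{document}
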